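\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\chrrp}{CHR$^{\mathrm{rp}}$}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\prio}{\mathsf{prio}}
\newcommand{\key}{\mathsf{key}}

\title{Prefix Firings meet Rainbow Tables\\[4pt]
{\large A Time--Space Meta-Complexity Result for Flat CHR with Rule Priorities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-complexity theorems for Logical Algorithms and for Constraint Handling
Rules with rule priorities bound running time in terms of prefix firings. The
implementations behind them keep the partial matches in memory. We ask how much
of such a bound survives when most of this memory is taken away. We consider
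\emph{flat} programs: arguments are variables or machine words, equality is the
only built-in tell constraint, and the first head of a rule fixes its priority.
Ties between equal priorities are broken in a fixed order. Suppose the
derivation has $A$ assertions and $P$ strong prefix firings, with at most $c$
constraints and $L$ strong prefix firings present at any time. For every $k$, we
give a zero-error randomized implementation that uses $\tO(c+k+L/k)$ space,
propagation history included, and $\tO(k^4(A+P))$ expected time. The exponent
does not depend on the program, and it drops to $3$ if no rule has more than
three heads. When the host-language calls in guards are black boxes, the
exponent cannot be less than $1$. In that setting, and with goals posted
incrementally, any exponent below $3$ for three-headed programs would improve
the Fiat--Naor trade-off for function inversion by a polynomial factor.
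\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) \cite{chr} is a language of multi-headed rules
that rewrite a store of constraints. The cost of running a CHR program is not
determined by the number of rules fired, because the constraints that match the
heads of a rule first have to be found.

Ganzinger and McAllester \cite{la}, building on McAllester's analysis of
bottom-up logic programs \cite{mca}, measured this cost for their Logical
Algorithms language by counting \emph{prefix firings}, which are matches of an
initial segment of a rule. De Koninck \cite{dk} carried their theorem over to
\chrrp{}, that is, CHR with rule priorities \cite{chrrp}. These theorems rest on
implementations that store partial matches, as the RETE algorithm \cite{rete}
does. The partial matches can outnumber the constraints by a polynomial factor.
Most CHR systems therefore follow LEAPS \cite{leaps} and recompute them, at the
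price of the time bound. De Koninck leaves space complexity open. He also points
out that, with built-in constraints, the propagation history alone may be as
large as the RETE memories.

This paper asks whether the prefix firing bound depends on that memory in an
all-or-nothing way. \emph{If an implementation has room for only a fraction
$1/k$ of the prefix firings, can its slowdown be bounded in terms of $k$ alone?}
Discarding partial matches and searching for them again gives no such bound. One
search can take a number of steps polynomial in the size of the store, find
nothing, and be repeated for every new constraint.

For flat programs, the answer is yes, up to polylogarithmic factors. In these
programs, arguments are variables or machine words, equality is the only tell
constraint, and the first head fixes the priority. We give a randomized
implementation with expected slowdown $\tO(k^4)$, and $\tO(k^3)$ for rules with
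at most three heads (Theorem~\ref{thm:main}). It supports deletion, dynamic
priorities, propagation rules and unification of variables. A consequence
concerns function-free Logical Algorithms programs with static priorities,
Datalog programs included. If such a program derives $n$ facts with $P$ strong
prefix firings, it runs in space $\tO(S)$ and expected time $\tO(P^4/S^3)$
whenever $\max(n,\sqrt P)\le S\le P$.

The starting point is that, if ties are broken in a fixed order, both the
propagation history and the contents of the RETE memories have descriptions
about as small as the store. What such a description lacks is an index: given a
new constraint, we must find the partial matches that it extends. This is a
function inversion problem, and we solve it with the known technique of rainbow
tables. A scheduler and a rebuilding scheme ensure that every inversion is paid
for by an assertion or a strong prefix firing.

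We also prove two limits, for implementations that treat host-language calls as
black boxes. A slowdown of about $k$ is necessary (Theorem~\ref{thm:lower}).
Moreover, function inversion cannot be avoided: an incremental implementation of
one three-headed rule with slowdown $\tO(k^{e})$, $e<3$, would improve the bound
of Fiat and Naor \cite{fn} by a polynomial factor (Theorem~\ref{thm:barrier}).

\paragraph{Overview}
Section~\ref{sec:prelim} defines the language and the cost parameters.
Section~\ref{sec:history} disposes of the propagation history.
Section~\ref{sec:impl} describes the implementation, and Section~\ref{sec:meta}
derives the meta-complexity theorem. The two limits are proved in
Section~\ref{sec:limits}. Section~\ref{sec:concl} concludes and discusses
related work.

\section{\chrrp{} and Prefix Firings}\label{sec:prelim}

\subsection{Syntax and Operational Semantics}

We write rules in the intermediate form of \cite{dk}, which fixes a join order:
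\[
p :: r\ @\ \pm H_1,\ ?g_1,\ \ldots,\ \pm H_{n_r},\ ?g_{n_r}\iff B .
\]
Heads marked $+$ are kept and heads marked $-$ are removed. The $g_i$ are
guards, omitted when trivial, and $B$ is the body. As in \cite{la} and in the
implementation of \cite{dk}, the variables of the priority $p$ occur in $H_1$.
We always compare priorities as numbers; smaller numbers fire first.

A state contains a store of CHR constraints with unique identifiers, and a
built-in store. A goal or body is processed completely, from left to right,
before another rule fires. We write $\sigma_1,\sigma_2,\ldots$ for the
successive states in which this processing is complete.

A \emph{prefix instance} $v$ consists of a rule $r$ and $i$ distinct
identifiers, $1\le i\le n_r$. It \emph{holds} in a state if these constraints
are in the store, and the built-in store entails that they match
$H_1,\ldots,H_i$, satisfy $g_1,\ldots,g_{i-1}$, and give $p$ a fixed value
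$\prio(v)$. It is \emph{regular} if $g_i$ is entailed as well. If $i=n_r$, it is
\emph{complete}, and we also call it a rule instance. A rule instance is
\emph{enabled} if it holds and is regular. It is \emph{applicable} if it is
enabled and has not fired before. The record of the instances that have fired is
the \emph{propagation history}. Entailment is monotone, so an enabled instance
stays enabled until one of its constraints is removed.

The priority semantics $\omega_p$ \cite{chrrp} fires, in each state, some
applicable instance of least priority. If there is none, the state is
\emph{final}. We allow incremental use: in a final state, a further nonempty
goal may be posted. An inconsistent built-in store ends the derivation. All
derivations considered are finite.

\subsection{Flat Programs}

We work on a RAM with $w$-bit words, where $w$ is large enough for all counters
and addresses. Space is measured in words. The notation $\tO$ hides factors
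polynomial in $w$, and hence polylogarithmic factors for the usual word length.
The program is fixed, and hidden constants may depend on it.

\begin{definition}[Flat Program]
A program of the above form is \emph{flat} if the following hold.
\begin{enumerate}
\item The arguments of heads and of stored constraints are variables or
constants. Constants and priorities are machine words.
\item A guard is a conjunction of equality tests and calls to host-language
tests and functions, with inputs that are constants or occur earlier in the
rule. A host call waits until its inputs are constants. A function call such as
\texttt{Z is f(X,Y)} introduces a variable that later heads may use.
\item Goals and bodies consist of CHR constraints and equalities. Their
arguments may be computed from constants by host functions.
\end{enumerate}
Host calls are deterministic, have no side effects and take $\tO(1)$ time.
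\end{definition}

With word-sized numbers, the shortest path, merge sort, Boolean and
less-or-equal programs of \cite{dk} are all flat. So that answers can be
reported, we regard each variable of a goal as the argument of a stored
constraint that occurs in no rule.

\subsection{Meta-Complexity Parameters}

The priority of a state is that of the instance fired in it, or $\infty$ if the
state is final. A prefix instance is a \emph{strong prefix firing} if it holds
in a state whose priority is at least its own. For a given derivation:
\begin{itemize}
\item $A$ is the total size of the goals plus the number of CHR constraints
asserted by rule bodies;
\item $P_s$ and $P_d$ are the numbers of strong prefix firings of rules with a
static (constant) and a dynamic priority, and $P=P_s+P_d$;
\item $c$ is the largest size of the store or of a goal;
\item $L$ is the maximum over $t$ of the number of prefix instances that hold in
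$\sigma_t$ and are strong on account of $\sigma_t$ or an earlier state.
\end{itemize}
Thus $L\le P$, and at most $P$ rule instances fire. Without tell constraints,
the theorem of \cite{dk} gives time $\tO(A+P)$. A RETE-style implementation
stores up to $\Theta(c+L)$ items, and $L$ can be of order $c^{n_r}$. Note that
$L$ also counts matches whose last guard fails and instances that have fired,
which RETE can discard. Section~\ref{sec:limits} shows that our theorem would be
false if matches with a failing guard were left out of $L$.

\section{Replacing the Propagation History}\label{sec:history}

We use the freedom that $\omega_p$ leaves between instances of equal priority.

\begin{definition}[Canonical Derivation]
Let $\prec$ order prefix instances by priority, then by rule, and then
lexicographically by identifiers, with a prefix placed before its extensions.
The \emph{canonical derivation} fires in each non-final state $\sigma_t$ the
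$\prec$-least applicable instance, denoted $f_t$.
\end{definition}

This is an $\omega_p$ derivation. Up to the end of Section~\ref{sec:meta}, all
parameters refer to it. The \emph{birth} of a rule instance is the least $s$
such that it is enabled in $\sigma_s$.

\begin{lemma}[History Test]\label{lem:history}
Let $v$ be enabled in $\sigma_t$ and have birth $s$. Then $v$ has fired before
time $t$ if and only if $v\preceq f_u$ for some $u$ with $s\le u<t$.
\end{lemma}
\begin{proof}
If $v$ has fired, then $v=f_u$ for such a $u$. Conversely, let $v\preceq f_u$.
By monotonicity, $v$ is enabled in $\sigma_u$. As $f_u$ is the least applicable
instance there, either $v=f_u$ or $v$ fired before time $u$.
\end{proof}

\begin{lemma}[Suffix Maxima]\label{lem:suffix}
Suppose that values are appended to a sequence, that its current end can be
marked, and that marks can be removed. For any mark, the largest value appended
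since that mark can be retrieved. The space is linear, and the time per
operation logarithmic, in the current number of marks.
\end{lemma}
\begin{proof}
Store with each mark the largest value between it and the next mark, in a
balanced tree with subtree maxima. Appending updates the last mark. Removing a
mark folds its value into the previous one. A query is a maximum over a suffix
of the marks.
\end{proof}

\begin{theorem}\label{thm:history}
Consider a program, not necessarily flat, over any monotone built-in solver. Let
$b$ be the number of states whose built-in store differs from that of the
preceding state. The propagation history of the canonical derivation can be
replaced by $O(c+b)$ rule instances and time stamps. Whether an enabled instance
has fired is then decided with $O(\log(c+b+1))$ comparisons and tests of whether
it was enabled in an earlier state.
\end{theorem}
\begin{proof}
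Apply Lemma~\ref{lem:suffix} to the sequence of the $f_t$. Mark the times at
which the built-in store changed, and those at which a constraint still in the
store first appeared. The birth of an enabled instance is one of these times. By
monotonicity it is found by binary search. Now use Lemma~\ref{lem:history}.
\end{proof}

For flat programs we can drop the term $b$, and we need no access to earlier
built-in stores. Unified variables form a class with a name. The \emph{weight}
of a class is the number of variables ever put into it. In the store and in the
goal or body being processed, each variable is replaced by the name of its
class, or by the constant to which it is bound. Each class has a list of its
occurrences and is discarded when this list is empty. Binding a class to a
constant renames all its occurrences. Unifying two classes renames the
occurrences of the lighter one, as is standard \cite{dst}.

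A \emph{version} is a stored constraint together with the arguments that it has
during a maximal interval of states. It is \emph{live} during this interval.
Whether a prefix instance holds, whether it is regular, and what its priority
is, depend only on the current versions of its constraints.

\begin{lemma}[Versions]\label{lem:versions}
In a flat program, each constraint has $O(w)$ versions, and each prefix instance
passes through $O(w)$ tuples of versions. Versions and history are maintained in
space $\tO(c)$ and total time $\tO(A+P)$. Whether an enabled instance has fired
is decided in time $\tO(1)$.
\end{lemma}
\begin{proof}
When an occurrence is renamed, it becomes a constant or the weight of its class
at least doubles. So each of the $O(A+P)$ occurrences is renamed $O(w)$ times.
The tuple of a prefix instance changes only when one of its $O(1)$ constraints
gets a new version.

Keep with each stored constraint all its versions and their starting times, and
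mark these times in the sequence of the $f_t$. The birth of an enabled instance
is one of the $O(w)$ starting times of versions of its own constraints. We try
each of them and apply Lemmas~\ref{lem:history} and~\ref{lem:suffix}.
\end{proof}

\section{Implementing \chrrp{} with Compressed Memories}\label{sec:impl}

From now on the program is flat and $k\ge1$ is an integer. We put $\tau=1$ if no
rule has more than three heads, and $\tau=k$ otherwise.

\subsection{Overview}

A \emph{node} is a prefix instance that holds in some state, together with the
versions that its constraints have in that state. It is \emph{live} while all
these versions are live, and \emph{dead} afterwards. The live nodes correspond
one-to-one to the prefix instances that currently hold. They form a forest of
constant depth under the prefix relation, and $\prec$ lists this forest in
preorder. Nodes with one head are \emph{roots}. We extend $\prec$ to all nodes
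by using the starting times of versions to break ties.

Let $v$ be a regular node of rule $r$ with $i<n_r$ heads. Its \emph{key}
$\key(v)$ consists of $r$, $i$, and the values of those variables of $H_{i+1}$
that occur earlier in the rule. For a key $\kappa$, let $\alpha(\kappa)$ be the
list of live versions that match $H_{i+1}$ with these values, in order of
creation. The children of a live regular $v$ are the nodes $va$ with
$a\in\alpha(\key(v))$ not in $v$. Nodes that are complete or not regular have no
children. Each version is in $O(1)$ lists, so we store the nonempty lists
explicitly, in a search tree.

Matching is done in \emph{phases}, each of which has a priority. The
\emph{horizon} $\pi(a)$ of a live version $a$ is the largest priority of a phase
run since $a$ was created, or $-\infty$ if there was none. By
Lemma~\ref{lem:suffix}, the horizons take space $O(c)$ and time $\tO(1)$ per
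operation. They are non-increasing along each list $\alpha(\kappa)$.

\begin{definition}[Known Node]
A live node $v$ is \emph{known} if $\prio(v)\le\pi(a)$ for every version $a$ in
$v$. A \emph{frontier node} is a live unknown node whose proper prefixes are
known.
\end{definition}

Prefixes of known nodes are known, and a known node stays known until it dies.
The set of known nodes is determined by the live versions and their horizons.

A \emph{valid entry} is a known regular node, other than a complete one whose
instance has fired. Nodes that are dead or whose instance has fired are
\emph{stale}, and remain so. The \emph{memory} contains all valid entries and
possibly some stale ones. Incomplete entries are filed under their keys.
Complete entries form the \emph{agenda}.

The memory is accessed by insertions and \emph{scans}. A key scan returns the
entries of one key in $\prec$-order, from a given position, until it is stopped.
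An agenda scan does the same for the agenda, always from the beginning. A stale
entry is deleted when a scan returns it. Staleness is tested in time $\tO(1)$,
by Lemma~\ref{lem:versions}. We first describe the scheduler in terms of this
interface, and then compress the memory.

\subsection{The Scheduler}\label{sec:sched}

The scheduler has a priority queue $Q$ of roots and keys. Let $v$ be a valid
entry with key $\kappa$, and let $a\in\alpha(\kappa)$. Then
\begin{equation}\label{eq:frontier}
va\text{ is a frontier node}\iff\pi(a)<\prio(v).
\end{equation}
Here the inequality implies that $a$ is not in $v$, because $v$ is known.

To \emph{refresh} a key $\kappa$, take the youngest $a\in\alpha(\kappa)$. Scan
$\kappa$ from the first position of priority greater than $\pi(a)$, up to the
first valid entry $v$. If $v$ exists, $\kappa$ gets the value $\prio(v)$ in $Q$,
and we call $va$ its \emph{witness}. Otherwise $\kappa$ is removed from $Q$. By
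\eqref{eq:frontier}, the value is the least priority of a frontier node whose
parent has key $\kappa$.

On reaching a new state, the scheduler first updates the versions, the history
and the lists $\alpha(\kappa)$. It removes from $Q$ the dead roots and the keys
whose list is empty. It inserts the new roots, with their priorities as values,
and refreshes each key whose list has a new member. Hence $|Q|=O(c)$.

It then repeats the following. Let $p$ be the least value in $Q$, or $\infty$ if
$Q$ is empty. Scan the agenda up to its first valid entry $f$. If $f$ exists and
$\prio(f)<p$, fire $f$. Otherwise, if $Q$ is empty, the state is final.
Otherwise, run a \emph{phase of priority $p$}:
\begin{enumerate}
\item Take the roots of value $p$ in $Q$. For each key $\kappa$ of value $p$
whose youngest version has horizon less than $p$, scan its entries of priority
$p$. For each valid such entry $v$, take the nodes $va$ with
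$a\in\alpha(\kappa)$ and $\pi(a)<p$. As each node is taken, traverse its live
subtree and append the regular nodes found to a list.
\item Raise every horizon to at least $p$, and insert the list into the memory.
\item Remove the roots of value $p$ from $Q$, and refresh the keys of value $p$.
\end{enumerate}

\begin{lemma}[Correctness]\label{lem:correct}
The scheduler fires the instances of the canonical derivation. A node becomes
known only in a phase of its own priority, and its prefix instance is then a
strong prefix firing on account of the current state.
\end{lemma}
\begin{proof}
Two invariants hold at the start of each iteration. First, the memory contains
all valid entries. Second, each frontier node is represented in $Q$ with a value
at most its priority: by itself if it is a root, and by the key of its parent
otherwise.

A change of state creates no valid entry, because new versions have horizon
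$-\infty$. Every new frontier node ends in a new version. It is therefore
covered by the insertions and refreshes.

Every live unknown node has exactly one frontier node among its prefixes. By the
second invariant, all live nodes of priority less than $p$ are thus known. By
the invariants and \eqref{eq:frontier}, step~1 takes exactly the frontier nodes
of priority $p$. It therefore traverses each live unknown node of priority $p$
once. These are the nodes that become known in step~2, which preserves the first
invariant. Frontier nodes of larger priority are unaffected, and step~3
preserves the second.

All applicable instances of priority less than $p$ are valid entries of the
agenda. So a fired $f$ is the least applicable instance, and a state declared
final is final. If a phase is run, no applicable instance has priority less than
$p$. The state then has priority at least $p$, which proves the last claim.
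\end{proof}

The number of phases is bounded in Lemma~\ref{lem:count}.

\subsection{Rainbow Tables}

The next lemma is a form of the Fiat--Naor trade-off \cite{fn}, obtained with
Oechslin's rainbow chains \cite{oechslin}. Rigorous rainbow tables are due to
Naor and Sieradzki \cite{ns} and to Dinur, Golovnev, Yan and Zhu \cite{dgyz},
who also treat the reporting of all preimages. We include a proof because we
need zero error and a space bound that covers the construction.

\begin{lemma}[Listing Preimages]\label{lem:rainbow}
Let $F$ map $\{0,\ldots,N-1\}$ to strings of $O(1)$ words, with at most $k$
preimages for each value. Suppose that $F$ is evaluated in time $\tO(\tau)$ with
$\tO(1)$ words of work space. In expected time $\tO((N+k)k\tau)$ one can build a
structure that lists $F^{-1}(y)$, for any $y$, in time $\tO(k^3\tau)$. The
answers are always correct. Construction and queries use $\tO(N/k+k)$ words.
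\end{lemma}
\begin{proof}
Add points with fresh values until $N$ is a power of two and $N\ge k$. Let
$m=\lfloor N/k\rfloor$, so that $u=mk/N$ lies in $[1/2,1]$.

\emph{One table.} Choose independent random affine maps $h_0,\ldots,h_{k-1}$
over $\mathrm{GF}(2)$ from bit strings to the domain of $F$. Each takes $\tO(1)$
words and sends any two distinct inputs to independent uniform points. For
$0\le i<m$, chain $i$ has colour $\chi_i=i\bmod 4k$ and consists of the points
\[
x_{i,1}=h_0(i),\qquad x_{i,j+1}=h_j(\chi_i,F(x_{i,j}))\quad(1\le j<k).
\]
Its \emph{end} is $(\chi_i,F(x_{i,k}))$. The table stores the number and the end
of each chain whose end is unique, sorted by end. It \emph{covers} the points of
these chains.

\emph{Coverage.} Chains $i\ne i'$ \emph{meet} at position $j$ if they have the
same colour and $F(x_{i,j})=F(x_{i',j})$. Up to and including their first
meeting, their points come from distinct inputs to independent maps. So if we
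replace the points of $i'$ after the first meeting by fresh uniform points, the
$2k$ points of the two chains are independent and uniform.

Fix a point $x$. Let $E_{i,j}$ be the event that $x_{i,j}=x$ and chain $i$ meets
no other chain. It implies that $x$ is covered. For a given $i'$, a union bound
over the position of the first meeting gives
\[
\Pr[x_{i,j}=x\text{ and $i$ meets $i'$}]\le k\cdot\frac1N\cdot\frac kN .
\]
At most $m/(4k)\le N/(4k^2)$ other chains have the colour of $i$. Hence
$\Pr[E_{i,j}]\ge 3/(4N)$. By the same independence, two different events
$E_{i,j}$ and $E_{i',j'}$ occur together with probability at most $1/N^2$. By
Bonferroni's inequality, $x$ is covered with probability at least
$3u/4-u^2/2\ge1/4$.

\emph{Construction.} Build $\lceil4\ln(2N)\rceil$ independent tables, using
$\tO(N)$ evaluations. They cover all points with probability at least $1/2$. We
check this in $k$ passes. Each pass replays the stored chains and records, in a
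bit vector, which points of one block of $\lceil N/k\rceil$ points are covered.
If a point is missed, we start again. This takes $\tO(Nk)$ evaluations in
expectation, within the stated space.

\emph{Query.} For each table, colour and position $j$, compute the end that a
chain $i$ of that colour would have if $F(x_{i,j})=y$. If this end is stored,
replay its chain and report the $j$th point if it maps to $y$. Every covered
preimage is found, and duplicates are removed with a set of size $k$. Each table
needs $4k\cdot k\cdot O(k)$ evaluations.
\end{proof}

\subsection{The Compressed Memory}\label{sec:memory}

The memory is initially empty and is \emph{rebuilt} from time to time. The
rebuilds divide the execution into \emph{epochs}. A rebuild discards the old
memory and takes a \emph{snapshot}, which is a read-only copy of the $c_0$ live
versions and their horizons. Let $N$ be the number of known nodes at this
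moment. The valid entries at this moment are the \emph{base entries}. The
\emph{budget} of the new epoch is
\[
M=\lceil N/k\rceil+c_0+4k .
\]
In the first epoch, $N=c_0=0$.

\begin{lemma}[Access to a Snapshot]\label{lem:access}
After $\tO(N+c_0)$ preparation time, and with $\tO(c_0+N/k)$ words, one can
enumerate the known nodes of a snapshot in $\prec$-order with delay $\tO(1)$.
One can also assign distinct numbers below $2N$ to the incomplete ones, such
that the node with a given number, if any, is computed in time $\tO(\tau)$.
\end{lemma}
\begin{proof}
Sort the known roots. Put each $\alpha(\kappa)$ in a search tree ordered by
identifier, with the largest horizon of each subtree. The known children of a
regular incomplete $v$ are the $va$ with $a\in\alpha(\key(v))$,
$\pi(a)\ge\prio(v)$ and $a$ not in $v$. The tree yields the next such $a$ in
time $\tO(1)$. So the preorder successor of a node is computed from that node
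alone in time $\tO(1)$.

In general, number the nodes in preorder and store every $k$th node. Any node is
reached from a stored one in fewer than $k$ steps.

If no rule has more than three heads, an incomplete node is a root or a child of
a root. For a regular incomplete root $v$, the $a\in\alpha(\key(v))$ with
$\pi(a)\ge\prio(v)$ form an initial segment in order of creation. Give each
known root a block of consecutive numbers: one for the root, and one for each
member of its segment. At most one number per block is wasted, on the version in
$v$ itself. A binary search among the blocks and an array access then find the
node.
\end{proof}

\paragraph{Cells}
One pass of the Misra--Gries algorithm \cite{mg} with $\lceil N/k\rceil$
counters finds at most $\lceil N/k\rceil$ keys that include every key with more
than $k$ base entries. A second pass records, for each of these keys, its base
entries of rank $k+1$, $2k+1$, and so on. We call these entries
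\emph{boundaries}. There are at most $N/k$ of them.

For each key, the boundaries cut the order $\prec$ into intervals called
\emph{cells}. A key without boundaries has a single cell. Each cell except the
first of its key begins with a boundary. Each cell holds at most $k$ base
entries, and exactly $k$ unless it is the last of its key.

Let $F$ map the number of an incomplete base entry to its key and the index of
its cell, and map all other numbers to distinct dummy values. This function
depends only on the snapshot and is evaluated in time $\tO(\tau)$. We build the
structure of Lemma~\ref{lem:rainbow} for it.

\paragraph{Explicit entries}
A search tree holds the \emph{explicit} entries. At the start of an epoch these
are the boundaries and the $M$ least base entries of the agenda, or all of the
latter if there are fewer. Insertions go into this tree. All cells start out
\emph{closed}. To \emph{open} a closed cell, we list its base entries with
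Lemma~\ref{lem:rainbow}, make them explicit, and record that the cell is open.

One step of a key scan, from position $x$, opens the cell containing $x$ if it
is closed. It then finds the least explicit entry $e$ of that key after $x$. If
$e$ exists, the step opens the cell containing $e$ if that is closed, returns
$e$, and deletes $e$ if it is stale. One step of an agenda scan returns the
least explicit entry of the agenda, and deletes it if it is stale.

\paragraph{Rebuilding}
The \emph{load} of an epoch starts at $0$. It increases by $1$ for each node
appended to the list of a phase, by $1$ for each deletion, and by $k$ for each
cell opened. After each append and each scan step, we rebuild if the load has
reached $M$.

If this happens during step~1 of a phase, we abandon that step and discard its
list. We then raise the horizons, rebuild, and continue with step~3. The valid
entries are determined by the store, the history and the horizons, so they are
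the same as if steps~1 and~2 had been completed. Any other scan that is
interrupted by a rebuild resumes from its current position.

\begin{lemma}[Scans]\label{lem:scans}
Scans are answered correctly. A key scan that lies within one epoch and returns
$j$ entries opens at most $2+j/k$ cells.
\end{lemma}
\begin{proof}
An entry is deleted only when its cell is open. Suppose that the successor of
$x$ under its key is not explicit after the cell of $x$ has been opened. Then it
lies in a later closed cell. The boundary of that cell is explicit and lies
strictly between the two, which is a contradiction.

Each step of an agenda scan begins with load less than $M$. So if some base
entries of the agenda were omitted, one of the $M$ stored ones remains. It
precedes all omitted entries, and the least explicit entry is the least entry.

Finally, consider a cell opened by a key scan, other than the first and the last
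that the scan opens. It has exactly $k$ base entries, none of which had been
deleted before. The scan returns all of them.
\end{proof}

\section{A Time--Space Meta-Complexity Result}\label{sec:meta}

Let $Z$ be the number of nodes that ever become known, and let $Z_d$ be the
number of those that belong to dynamic priority rules. By
Lemmas~\ref{lem:versions} and~\ref{lem:correct}, $Z=\tO(P)$ and $Z_d=\tO(P_d)$,
and there are $\tO(A)$ versions in all. Let $U$ be the number of key scans
started by the scheduler.

\begin{lemma}[Scheduler Costs]\label{lem:count}
Both $U$ and the number of phases are $\tO(A+P_d)$. The key scans return at most
$2Z+U$ entries in total.
\end{lemma}
\begin{proof}
New versions cause $\tO(A)$ refreshes and insertions of roots. Say that a phase
of priority $p$ \emph{visits} the keys of value $p$. A visit causes at most two
scans, and each phase removes a root or visits a key. It remains to count
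visits.

A key of a static priority rule leaves $Q$ when it is visited, since it has no
entries of larger priority. It returns only through a new version. So these keys
are visited $\tO(A)$ times.

Now let a key $\kappa$ of a dynamic priority rule be visited in a phase of
priority $p$. Let $va$ be the witness from its last refresh. No other phase of
priority $p$ has started since then, because that phase would have refreshed
$\kappa$. So if $va$ is still live, it becomes known in the present phase, and
we charge the visit to $va$. If $v$ is dead, we charge the visit to the death of
$v$. Otherwise $a$ is dead, and we charge it to the pair $(a,\kappa)$. No charge
is repeated, since $v$ has only one key and later witnesses of $\kappa$ are live
when chosen. Hence there are at most $2Z_d+\tO(A)$ such visits.

A stale entry is deleted when it is returned. It never comes back, because a
node is listed in at most one phase and base entries are valid. So at most $Z$
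returned entries are stale. A valid entry of priority $p$ returned in step~1 has
a child that becomes known in that phase, even if the step is abandoned. This
accounts for at most $Z$ more. Every other returned entry ends its scan.
\end{proof}

\begin{lemma}[Total Load]\label{lem:load}
The sum $\Lambda$ of the loads of all epochs is at most $8Z+6kU$.
\end{lemma}
\begin{proof}
Let $E$ be the number of rebuilds. They cut the key scans into at most $U+E$
pieces. By Lemmas~\ref{lem:scans} and~\ref{lem:count}, at most
$2(U+E)+(2Z+U)/k$ cells are opened. Appends and deletions contribute at most $Z$
each. Therefore $\Lambda\le4Z+3kU+2kE$. Every budget is at least $4k$, so
$2kE\le\Lambda/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let a flat \chrrp{} program and an integer $k\ge1$ be given. Let $\tau=1$ if no
rule has more than three heads, and $\tau=k$ otherwise. For every goal, or
sequence of incrementally posted goals, the implementation of
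Section~\ref{sec:impl} performs the canonical derivation. It always uses
\[
\tO(c+k+L/k)
\]
words of space, and its expected running time is
\[
\tO\bigl(\tau\cdot(k^2P_s+k^3(A+P_d))\bigr).
\]
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:correct}, \ref{lem:scans}
and~\ref{lem:count}. The random choices affect only the running time of the
rainbow tables. They do not affect the sequence of memory operations.

\emph{Space.} Versions, history, horizons, the lists $\alpha(\kappa)$ and $Q$
take $\tO(c)$ words. At each rebuild, $c_0\le c$, and $N\le L$ by
Lemma~\ref{lem:correct}. The snapshot, the counters, the boundaries and the
rainbow tables take $\tO(M)$ words. The load of an epoch is $O(M)$. So are the
numbers of explicit entries and open cells, and the length of the list of a
phase. Finally, $M=O(c+k+L/k)$.

\emph{Time.} Opening a cell takes time $\tO(k^3\tau)$ and adds $k$ to the load.
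All openings together therefore take time $\tO(k^2\tau\Lambda)$.

Consider the rebuild that ends an epoch with parameters $N$, $c_0$ and $M$.
Suppose that $z$ nodes became known and $y$ versions were created in that epoch.
The new snapshot has at most $N+z$ known nodes and $c_0+y$ versions. By
Lemmas~\ref{lem:rainbow} and~\ref{lem:access}, the rebuild takes expected time
\[
\tO\bigl(c_0+y+(N+z+k)k\tau\bigr)=\tO\bigl(k^2\tau M+k\tau z+y\bigr).
\]
The epoch had load at least $M$. So all rebuilds take expected time
$\tO(k^2\tau\Lambda+k\tau Z+A)$.

The remaining work is $\tO(1)$ for each version, node that becomes known, scan,
returned entry, phase, firing and goal. There is one agenda scan for each phase,
firing and goal, and it returns at most one valid entry. This work is thus
$\tO(A+P)$. The result follows from Lemmas~\ref{lem:count} and~\ref{lem:load}.
\end{proof}

\subsection{An Example}

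\begin{example}[Paths of Length Two]\upshape
The following rules consume requests about a directed graph.
\begin{verbatim}
1 :: path @ +e(X,Y), +e(Y,Z), -ask(X,Z) <=> true.
2 :: none @ -ask(X,Z) <=> true.
\end{verbatim}
Let the graph have $m$ edges, no loops, all in- and out-degrees equal to $d$,
and at most one path of length two from any vertex to any vertex. Post $md$
requests, one at a time. Then $c=\Theta(m)$, while $A$, $P$ and $L$ are
$\Theta(md)$.

Storing the partial matches takes time and space $\Theta(md)$. A nested-loop
search from each request takes space $O(m)$, but spends $\Theta(d)$ steps on
each unsuccessful request, and so up to $\Theta(md^2)$ in all. With
$k=\lceil d^{\varepsilon}\rceil$ for $0<\varepsilon<1/3$,
Theorem~\ref{thm:main} gives space $\tO(md^{1-\varepsilon})$ and expected time
$\tO(md^{1+3\varepsilon})$.
\end{example}

\subsection{Comparison with the Logical Algorithms Result}

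A Logical Algorithms state is a growing set of ground assertions $a$ and
$\mathit{del}(a)$. A positive antecedent is satisfied by an atom that has been
asserted and not deleted, and a negative one by an asserted deletion. In each
step, a rule instance of least priority fires among those whose antecedents hold
and whose conclusion adds an assertion. Datalog is the case without deletions
and with a single priority. The implementation of \cite{la} takes time and space
$\tO(n+P)$, where $n$ is the size of the final state.

\begin{corollary}\label{cor:la}
Consider a Logical Algorithms program whose antecedents have only variables and
constants as arguments of user-defined atoms, and whose values are machine
words. Define $\tau$ by counting user-defined antecedents. There is a
derivation, independent of $k$, that for each $k$ can be computed in space
$\tO(n+k+P/k)$ and expected time $\tO(\tau(k^2P_s+k^3(n+P_d)))$.

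In particular, if all priorities are static and $\max(n,\sqrt P)\le S\le P$,
space $\tO(S)$ and expected time $\tO(P^4/S^3)$ suffice. With at most three
user-defined antecedents per rule, the time is $\tO(P^3/S^2)$.
\end{corollary}
\begin{proof}
Turn each rule into a propagation rule, with its comparisons as guards and a
separate predicate for each user-defined antecedent. Keep all assertions in a
search tree and ignore repeated ones. The store has a copy of an assertion for
an antecedent exactly while the assertion satisfies it. Thus $A$ and $c$ are
$O(n)$. Theorem~\ref{thm:main} applies, because its proof does not depend on
which $O(1)$ insertions and removals follow a firing.

An instance that would add an assertion has not fired before, so it is
applicable in the simulation. Hence each simulated firing either changes no
assertion or is a legal step. For the same reason, the priority of a simulated
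state is at most that of the original state. So the strong prefix firings of the
simulation are strong in the original derivation.

For the last claims take $k=\lceil P/S\rceil$. Then $k=O(S)$ and $kn=O(P)$.
\end{proof}

\section{Limits of the Trade-off}\label{sec:limits}

Our implementation learns about a host test or function only by calling it. This
section concerns all implementations with that property. They may be randomized
and may use any join order and any tie-breaking. We require only that they
always report the instances fired, in the order of some $\omega_p$ derivation.
Throughout, the word length is logarithmic in the size of the goals.

Say that an implementation has \emph{exponent} $e$ if, for every $k$, it runs in
space $\tO(c+k+L/k)$ and expected time $\tO(k^e(A+P))$. Theorem~\ref{thm:main}
gives exponent $4$, and exponent $3$ for rules with at most three heads.

\subsection{A Polynomial Slowdown is Necessary}

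The following program has a host test \texttt{g}.
\begin{verbatim}
1 :: pair @ +a(X), +b(Y), ?g(X,Y), +round(I) <=> true.
2 :: next @ -round(I), ?(I > 1) <=> round(I-1).
\end{verbatim}
Let $K\ge16$ divide $n$, and put $m=n^2/K$. The goal consists of
\texttt{a}$(i)$ and \texttt{b}$(i)$ for $1\le i\le n$, and \texttt{round}$(K)$.
Divide the $n^2$ pairs into $m$ blocks of size $K$. Let $\mathcal G$ be the set
of the $K^m$ tests that accept exactly one pair in each block. For each of them,
$A$ and $c$ are $O(n)$, while $P$ and $L$ are $\Theta(n^2)$. The proof below
uses the method of Borodin and Cook \cite{bc}.

\begin{theorem}\label{thm:lower}
Suppose that an implementation treats \texttt{g} as a black box, and that on
this goal its entire configuration fits in $m-1$ bits for all tests in
$\mathcal G$. Then for some test in $\mathcal G$, it makes at least $Kn^2/32$
calls to \texttt{g} in expectation.
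\end{theorem}
\begin{proof}
The firings of \texttt{next} divide every derivation into $K$ rounds. In each
round, \texttt{pair} fires on all $m$ accepted pairs.

Fix a configuration and the random bits to be used from then on. Call a test
\emph{cheap} if the implementation, started there, correctly reports a round
with at most $mK/16$ calls. Extend this run by calling the test on the reported
pairs, and drop repeated calls. For a cheap test, the extended run has at most
$mK/8$ calls, and exactly $m$ of them succeed. The positions of the successes
determine the run, and hence the test. So the number of cheap tests is at most
\[
\binom{\lfloor mK/8\rfloor}{m}\le\Bigl(\frac{\mathrm{e}K}{8}\Bigr)^m
\le 2^{-m}K^m .
\]

Now choose the test uniformly from $\mathcal G$, and give each round its own
random bits. By a union bound over the $2^{m-1}$ configurations, a given round
makes at most $mK/16$ calls with probability at most $1/2$. The expected total
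is therefore at least $K\cdot mK/32=Kn^2/32$.
\end{proof}

Take $K=\sqrt n$, and let $k$ be $K$ times a sufficiently large power of
$\log n$. Then $\tO(c+k+L/k)$ words are fewer than $m$ bits for large $n$. Hence
\emph{no black-box implementation has an exponent less than $1$}.

In this example, only $O(m)$ regular prefix instances hold at any time. If
Theorem~\ref{thm:main} were true with $L$ counting only regular instances, a
polylogarithmic $k$ would give fewer than $m$ bits and time $\tO(n^2)$. This
contradicts Theorem~\ref{thm:lower}, so matches with a failing guard must be
counted.

\subsection{Function Inversion is Necessary}

Fiat and Naor \cite{fn} invert an arbitrary function on $N$ points with
$\tO(N/k)$ words of advice, in time $\tO(k^3)$. For $k\le N^{1/4}$, only
logarithmic improvements are known; see \cite{ns}. Consider the following rule,
with a host function \texttt{f}.
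\begin{verbatim}
1 :: hit @ +a(X), +b(Y), ?(Z is f(X,Y)), -q(Z) <=> true.
\end{verbatim}

\begin{theorem}\label{thm:barrier}
Suppose that an implementation of this rule treats \texttt{f} as a black box and
has exponent $e$ on incrementally posted goals. Let $N=n^2$ and $k\le n$. Then
every function $f$ from $N$ points to $N$ points has an advice string of
$\tO(N/k)$ words with the following property. Given the advice and oracle access
to $f$, a randomized algorithm finds a preimage of any value in the image of
$f$, in time $\tO(k^e)$ and with probability at least $1/2$.
\end{theorem}
\begin{proof}
Identify the domain with the pairs in $\{1,\ldots,n\}^2$. A value with many
preimages would create many prefix firings, so we first isolate preimages as in
\cite{vv}.

Let $y$ have $\mu\ge1$ preimages, and choose $j$ with $2\mu\le2^j\le4\mu$. Let
$D$ be the set of points sent to zero by a random affine map to $j$ bits. By
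pairwise independence, $D$ contains exactly one preimage of $y$ with probability
at least $\mu2^{-j}(1-\mu2^{-j})\ge1/8$. So there are $O(\log^2N)$ such sets,
each described by $\tO(1)$ words, such that every value in the image has exactly
one preimage in one of them.

Fix one of these sets $D$. As host function, take $f$ on $D$ and a dummy value
elsewhere. Let $Y$ be any nonempty set of values that have exactly one preimage
in $D$. Post the goal consisting of \texttt{a}$(i)$ and \texttt{b}$(i)$ for
$1\le i\le n$. Then post $N$ goals \texttt{q}$(y)$, with each $y$ drawn
independently and uniformly from $Y$. Each of these goals creates one prefix
firing, which fires and reveals the preimage. So $A$, $P$ and $L$ are $O(N)$,
and $c=O(n)$. The space is $\tO(N/k)$ and the expected time is $\tO(Nk^e)$.

By averaging, there is a reachable configuration, between two goals, from which
a uniform $y\in Y$ is handled in expected time at most $\theta=\tO(k^e)$. From
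this configuration, at least half of the values in $Y$ take expected time at
most $2\theta$. Add the configuration to the advice, remove these values from
$Y$, and repeat. Starting with all values isolated by $D$, this stores
$O(\log N)$ configurations for each $D$.

To invert $y$, post \texttt{q}$(y)$ to each stored configuration and simulate
$4\theta$ steps. Writes go to a separate table, so the advice is unchanged.
Check each reported pair with one call to $f$. By Markov's inequality, the
configuration responsible for $y$ succeeds with probability at least $1/2$.
\end{proof}

Thus the exponent $3$ for three-headed programs is optimal among incremental
black-box implementations, unless the Fiat--Naor trade-off can be improved by a
polynomial factor for all $k=N^\delta$ with $0<\delta<1/4$.

\section{Conclusions}\label{sec:concl}

For flat \chrrp{} programs, the prefix firing bound degrades gradually as memory
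is removed. Apart from an additive $\tO(c+k)$, space $\tO(L/k)$ costs an
expected slowdown of $\tO(k^4)$, and of $\tO(k^3)$ for rules with at most three
heads. For black-box host calls, a polynomial dependence on $k$ is necessary.
The propagation history is no obstacle: under the canonical order, it fits in
space nearly linear in the store. The results are asymptotic, and we have not
built the implementation.

\subsection{Related Work}

The cost model, the intermediate rule form and the grouping of pending work by
key come from \cite{la,dk}. Those papers and \cite{mca} do not trade space for
time. The space bound for CHR of Sneyers et al.\ \cite{ssd} includes a term for
the number of propagation rule firings. In production systems, TREAT
\cite{treat} and LEAPS \cite{leaps} recompute partial matches, and RETE*
\cite{retestar} lies between RETE and TREAT. We know of no earlier matching
algorithm with a worst-case slowdown bounded in terms of the factor of memory
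saved.

Using time stamps to avoid repeated firings goes back to LEAPS. Van Weert
\cite{vw} removes the history of CHR rules that are never fired by a
reactivation, and of rules whose repeated application is harmless.
Section~\ref{sec:history} needs neither condition. It does choose the order of
firings, so it says nothing about the refined operational semantics of CHR.

Function inversion with preprocessing began with Hellman \cite{hellman}. We
claim no new static inversion or reporting bound; see \cite{fn,ns,dgyz}.
Inversion has been used to compress static structures for 3SUM-indexing
\cite{gghpv,kp} and for searching in implicit sets \cite{acdi}. We borrow from
these works the idea of inverting an implicitly given table. Kuszmaul and
Kuszmaul \cite{kk} support point updates to the function. Here a single
assertion, removal or unification can change polynomially many partial matches,
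and only the strong ones may be paid for. In database theory, Deep and Koutris
\cite{deep} compress the result of a conjunctive query, and Deeds et al.\
\cite{deeds} study the space needed to evaluate one. Their bounds are for a
fixed database and depend on structural parameters of the query.

\subsection{Future Work}

For rules with four or more heads, a gap remains between the exponent $4$ and
the conditional limit $3$. The extra factor is the cost of reaching a numbered
node in Lemma~\ref{lem:access}. We have not treated unification of compound
terms in Theorem~\ref{thm:main}. Both limits in Section~\ref{sec:limits} use
black-box host calls, so better trade-offs may exist for programs whose guards
are only comparisons.

\end{document}
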